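\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Pelekis's bounds on binomial and Poisson tails: a short self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For thresholds above the mean, Pelekis bounded the tail conditional expectation of a binomial random variable from above, and deduced a lower bound on its tail probability. We give short, direct proofs of both bounds, in sharper form and under the same hypotheses. The median inequality that the original proof quotes is proved here in a few lines. The same arguments give Pelekis's bounds for Poisson random variables.
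\end{abstract}

\section{Prologue and main result}

We write $\Bin(n,p)$ for the number of successes in $n$ independent trials with success probability $p\in(0,1)$, and we set $q=1-p$. We write $\Poi(\mu)$ for a Poisson random variable with mean $\mu>0$, and $\sim$ for equality in distribution.

Let $X\sim\Bin(n,p)$ and let $k$ be an integer with $np<k\le n$. Markov's inequality, applied to $\binom{X}{m}$, gives the factorial moment bound (see \cite{Schmidt})
\begin{equation}\label{factorial}
\PP[X\ge k]\le p^m\binom{n}{m}\Big/\binom{k}{m},\qquad 1\le m\le k .
\end{equation}
In the opposite direction there is the classical entropy bound \cite[Lemma 4.7.2]{Ash}. Thresholds near the mean are treated in \cite{Doerr,Greenberg,PelekisRamon,Wiklund}, and a much longer analysis by Zhu, Li and Hayashi \cite{Zhu} determines the tail up to an absolute constant factor.

Pelekis \cite{Pelekis} found a lower bound that is an explicit multiple of (\ref{factorial}). He expresses the tail as a product involving tail conditional expectations, bounds these by a backward induction, and estimates the remaining factor by quoting the theorem of Kaas and Buhrman \cite{Kaas} on the binomial median. His main result \cite[Theorem 1.1]{Pelekis} is the following theorem with the middle member of each display omitted.

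\begin{theorem}\label{mainthm}
Let $X\sim\Bin(n,p)$ and let $k$ be an integer with $np<k\le n$. Then
\begin{equation}\label{first}
\EE[X\mid X\ge k]\;\le\; k+\frac{(n-k)p}{k-np+p+1}\;\le\; k+\frac{(n-k)p}{k-np+p}.
\end{equation}
If moreover $k\le n-1$, then $\ell:=\lfloor\frac{k-np}{1-p}\rfloor$ is less than $k$, and
\begin{equation}\label{second}
\PP[X\ge k]\;\ge\;\frac{p^{\ell+1}}{2}\;\ge\;\frac{p^{2(\ell+1)}}{2}\binom{n}{\ell+1}\Big/\binom{k}{\ell+1}.
\end{equation}
\end{theorem}

The middle members are what make the proof short, and the two statements turn out not to need each other. For (\ref{first}), we drop a nonnegative term from an exact identity. For (\ref{second}), we ask that the first $\ell+1$ trials all succeed, after which the number of successes still needed lies below the mean of the remaining trials. We also prove the median inequality that this calls for, by pairing the terms of a negative binomial distribution. The proof, in Section \ref{sec:bin}, therefore quotes no result from the literature.

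In Section \ref{sec:poi} we obtain the Poisson counterpart \cite[Theorem 1.2]{Pelekis} along the same lines.

\begin{theorem}\label{poithm}
Let $Y\sim\Poi(\mu)$, let $k\ge\mu$ be an integer, and put $\ell=\lfloor k-\mu\rfloor$. Then
\[
\EE[Y\mid Y\ge k]\le k+\frac{\mu}{k+1-\mu}
\qquad\text{and}\qquad
\PP[Y\ge k]\ge\frac12\left(\frac{\mu}{k+\mu}\right)^{\ell+1}.
\]
\end{theorem}

Our tools are classical. The summation that produces the exact identity is the Stein identity of the binomial or Poisson law (see \cite{Chen,Diaconis,Ehm}), applied to a piecewise linear function. The binomial median inequality goes back to \cite{Neumann,Jogdeo,Kaas}. Comparing terms on the two sides of a centre is an old device, associated with Simmons' theorem \cite{Simmons}. For a Poisson law with integer mean, the very pairing that we use appears in Fokkink, Papavassiliou and Pelekis \cite[Lemma 3.3]{Fokkink}, who also indicate a binomial version for $p\le1/2$. Passing to the negative binomial law removes that restriction. Medians of the latter law have been studied before \cite{Gob,Ven}, and we claim no priority for this step. Section \ref{sec:compare} compares our argument with the earlier ones.

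\section{Proof of Theorem \ref{mainthm}}\label{sec:bin}

Our only lemma is the median inequality.

\begin{lemma}\label{median}
If $K$ is an integer with $0\le K\le Np$, then $\PP[\Bin(N,p)\ge K]\ge1/2$.
\end{lemma}

\begin{proof}
We may assume $K\ge1$. Put $r=N-K$. In an infinite sequence of trials, let $T$ be the number of successes before the $(r+1)$-st failure. The first $N$ trials contain at least $K$ successes exactly when this failure comes after trial $N$, that is, when $T\ge K$.

The probabilities $w_j=\PP[T=j]=\binom{j+r}{j}p^jq^{r+1}$ satisfy $w_j/w_{j-1}=p(j+r)/j$. Hence, for $0\le i<K$,
\[
\frac{w_{K+i}}{w_{K-1-i}}
=\prod_{j=-i}^{i}\frac{p(N+j)}{K+j}
=\frac{Np}{K}\prod_{j=1}^{i}\frac{(Np)^2-(jp)^2}{K^2-j^2}\ge1,
\]
because $Np\ge K$ and $jp\le j$. Summing $w_{K+i}\ge w_{K-1-i}$ over these $i$ gives $\PP[T\ge K]\ge\PP[T<K]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm} (First statement)]
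Let $b_j=\PP[X=j]$ and $Z=X-k$. Multiply the relation
\[
q(j+1)\,b_{j+1}=p(n-j)\,b_j
\]
by $j+1-k$, sum over $k\le j\le n$, and divide by $\PP[X\ge k]$. Since $b_{n+1}=0$ and $Z$ vanishes when $X=k$, the result is
\[
\EE[\,qXZ\mid X\ge k\,]=\EE[\,p(n-X)(Z+1)\mid X\ge k\,].
\]
Substituting $X=k+Z$ and $q=1-p$ turns this into
\begin{equation}\label{identity}
\EE\left[\,Z^2+(k-np+p)Z\mid X\ge k\,\right]=(n-k)p .
\end{equation}
As $Z$ is an integer, $Z^2\ge Z$. Therefore $(k-np+p+1)\,\EE[Z\mid X\ge k]\le(n-k)p$, which gives (\ref{first}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm} (Second statement)]
By the definition of $\ell$, an integer $j$ satisfies
\begin{equation}\label{ell}
p(n-j)\le k-j\quad\text{if and only if}\quad j\le\ell .
\end{equation}
Taking $j=k$ shows that $\ell<k$. Taking $j=m:=\ell+1$ then shows that $0\le k-m<(n-m)p$. We have $X\ge k$ whenever the first $m$ trials succeed and at least $k-m$ of the others do. So Lemma \ref{median} gives
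\[
\PP[X\ge k]\ge p^m\,\PP[\Bin(n-m,p)\ge k-m]\ge\frac{p^m}{2}.
\]
The other inequality in (\ref{second}) holds because, by (\ref{ell}) again,
\[
p^m\binom{n}{m}\Big/\binom{k}{m}=\prod_{j=0}^{\ell}\frac{p(n-j)}{k-j}\le1 . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{poithm}}\label{sec:poi}

Now let $b_j=\PP[Y=j]$, so that $(j+1)b_{j+1}=\mu b_j$ for $j\ge0$.

\begin{proof}[Proof of Theorem \ref{poithm} (First statement)]
Let $Z=Y-k$. Multiplying the last relation by $j+1-k$ and summing over $j\ge k$ gives $\EE[YZ\mid Y\ge k]=\mu\,\EE[Z+1\mid Y\ge k]$. Equivalently,
\[
\EE\left[\,Z^2+(k-\mu)Z\mid Y\ge k\,\right]=\mu .
\]
Since $Z^2\ge Z$, we get $(k+1-\mu)\,\EE[Z\mid Y\ge k]\le\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poithm} (Second statement)]
The integer $K=k-\ell-1$ satisfies $0\le K<\mu$. For $0\le i<K$,
\[
\frac{b_{K+i}}{b_{K-1-i}}=\frac{\mu}{K}\prod_{j=1}^{i}\frac{\mu^2}{K^2-j^2}\ge1 .
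\]
As in Lemma \ref{median}, this gives $\PP[Y\ge K]\ge1/2$, the case $K=0$ being trivial. Next, for $1\le j\le k$,
\[
\PP[Y\ge j-1]=\PP[Y\ge j]+\frac{j}{\mu}\,b_j\le\frac{k+\mu}{\mu}\,\PP[Y\ge j].
\]
Applying this to the $\ell+1$ values $j=K+1,\dots,k$ finishes the proof.
\end{proof}

\section{Comparisons}\label{sec:compare}

In \cite{Pelekis}, the first statement of Theorem \ref{mainthm} rests on a recursion for tail conditional expectations, an estimate for the ratio of consecutive tails, and a backward induction on $k$. Identity (\ref{identity}) replaces all three. It also shows that the slack in the original bound is exactly $\EE[Z^2\mid X\ge k]/(k-np+p)$, and that the first inequality in (\ref{first}) is an equality when $k\ge n-1$. Another route to the original bound combines \cite[Lemma 4.1]{Zhu} with de Moivre's formula for the truncated mean (see \cite{Diaconis}). That lemma relies in turn on monotonicity properties of tail ratios and conditional means, which are not needed here.

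The second statement is deduced in \cite{Pelekis} from the first, together with a product formula for the tail, an algebraic estimate of each factor, and the quoted median theorem. We keep Pelekis's reduction from $(n,k)$ to $(n-\ell-1,k-\ell-1)$, but obtain it from an inclusion of events, and Lemma \ref{median} takes the place of the quotation. Our bound $p^{\ell+1}/2$ is the original one divided by the right-hand side of (\ref{factorial}) with $m=\ell+1$, a quantity less than $1$. We do not claim that it competes in accuracy with the bounds of \cite{Zhu}.

\end{document}
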